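# Doubling Dimension and the Number of Gaussian Measurements Needed for Invex Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Invex regularizers aim to combine the accuracy of non-convex priors with the global optimality of convex ones. We determine how far this can go for an arbitrary bounded signal model under Gaussian measurements. We consider programs whose ingredients do not depend on the sensing matrix and whose sublevel sets are compact.

Suppose that, for each signal in the model, all local minimizers are accurate with probability at least one half. If the fidelity is a non-decreasing function of the residual norm, the number of measurements must be at least a constant times the doubling dimension of the model at the target resolution. This holds for noiseless data, every lower semicontinuous regularizer and every continuous reparametrization. Other fidelities can save at most a logarithmic factor.

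Conversely, an explicit smooth regularizer gives an invex program at this number of measurements, up to constant factors in that number and in the resolution, and an additive double logarithm of the dynamic range. Some additive term is unavoidable. For an explicit model in $\mathbb R^n$, invex regularization succeeds with $O(\log n)$ measurements, while every convex regularizer needs $n/2$.

## 1 Introduction

Signal restoration estimates an element $x$ of a model $K\subset\mathbb R^n$ from $y=Ax+e$, where $A\in\mathbb R^{m\times n}$. The usual approach is to choose a regularizer $g$ and solve

$$\text{minimize } g(z)\quad\text{subject to}\quad \|Az-y\|\le\tau. \tag{1}$$

A convex $g$ rules out spurious local minimizers but may describe $K$ poorly. The distance to $K$ describes it perfectly, and identifies any element of a finite model from one generic noiseless measurement, but gives no guarantee for local search.

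Pinilla et al. (2022) proposed invex regularizers, whose stationary points are global minimizers, as a way to have both advantages. Pinilla & Thiyagalingam (2024) extended the proposal to non-convex fidelities through their *admissible* functions. However, invexity of the ingredients need not pass to the program. For instance, $\log(1+(z-2)^2)+\log(1+(z+2)^2)$ has a local maximum at zero. This leaves a basic question open: **given a model, how many measurements are needed before some choice of regularizer makes the whole program invex and accurate?**

We answer it for Gaussian measurements, in the setting of Section 2. Our contributions are as follows.

- We identify this number with the doubling dimension of the model, up to constants and an additive double logarithm (Theorem 1).
- We prove a lower bound for all regularizers and reparametrizations at once. It assumes no smoothness, symmetry of the regularizer, or robustness to noise (Theorem 2).
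- We show that one smooth construction gives the upper bound for every model. It also tolerates outliers bounded in an admissible loss (Theorems 3 and 4).
- We separate invex from convex regularization exponentially (Theorem 5), and relate the threshold to minimax denoising (Corollary 1).

## 2 Background

Norms are Euclidean or operator norms, logarithms are natural, and $c,C$ denote positive absolute constants. A Gaussian matrix has independent $N(0,1/m)$ entries, with $m\ge1$.

A point $z$ is *stationary* for a $C^1$ objective $g$ on a closed convex set if it is feasible and $\langle\nabla g(z),z'-z\rangle\ge0$ for all feasible $z'$. We call the program *invex* if every stationary point is a global minimizer. Without constraints, this is equivalent to the definition of Hanson (1981); see Ben-Israel & Mond (1986).

The lower bounds concern a much larger class of programs.

**Definition 1 (Formulation).** A formulation is a program

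$$\underset{\theta\in\Theta}{\text{minimize}}\quad F(\theta)=g(\theta)+f(AG(\theta)-y). \tag{2}$$

Here $\Theta$ is a non-empty closed subset of a Euclidean space of any dimension, and $G:\Theta\to\mathbb R^n$ is continuous. The functions $g:\Theta\to\mathbb R$ and $f:\mathbb R^m\to[0,\infty]$ are lower semicontinuous, with $f(0)<\infty$. We require that $f$ is finite or $G$ is onto. These objects may depend on $K$ and $m$, but not on $A$ or $y$. The formulation is *isotropic* if $f(r)$ is a non-decreasing function of $\|r\|$.

Program (1) is isotropic, as are penalized least squares and least squares over a matrix factorization or a neural network. Coordinatewise robust losses are generally not isotropic.

**Definition 2 (Benign program).** For a given $A$, a formulation is *$\varepsilon$-benign at $x$* if, when $y=Ax$, the sets $\{F\le T\}$, $T\in\mathbb R$, are compact and every local minimizer $\theta$ of finite value satisfies $\|G(\theta)-x\|\le\varepsilon$.

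**Definition 3 (Doubling dimension).** For $r\ge0$, let $D(K,r)$ be the largest value of $\log|P|$ over sets $P\subset K$ such that, for some positive $\delta\ge r$,

$$\delta\le\|u-v\|\le4\delta\qquad\text{for all distinct }u,v\in P.$$

Up to constants, $D(K)=D(K,0)$ is the usual doubling dimension. For finite $K$ with at least two points, $\Delta(K)$ denotes the ratio of its largest to its smallest non-zero distance.

## 3 Related Work

**Convex regularizers.** The number of Gaussian measurements needed by a given convex regularizer is known (Chandrasekaran et al., 2012; Amelunxen et al., 2014). Traonmilin et al. (2021) ask which convex regularizer is best for a model. We ask the corresponding question without convexity.

**Non-convex regularizers.** The closest work to our upper bound is Carlsson et al. (2018), who prove uniqueness results for minimizers of quadratic envelopes of sparsity constraints. Our regularizer is the smoothed form of that envelope, due to Lasry & Lions (1986), applied to an arbitrary set. Balancing weak convexity against restricted strong convexity follows Loh & Wainwright (2015). Projected gradient methods recover general models under restricted isometry conditions (Blumensath, 2011), but that analysis concerns an algorithm and does not supply an invex objective. Our width estimate follows the chaining argument of Indyk & Naor (2007).

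**Lower bounds.** Packing arguments give lower bounds for *stable* recovery (Do Ba et al., 2010), and instance optimality forces a lower restricted isometry property (Bourrier et al., 2014). These results do not apply to noiseless recovery of exact model signals, where the information-theoretic limit can be much smaller (Wu & Verdú, 2010). The new step here is that the absence of spurious minimizers alone forces a weak form of stability, which is enough for a packing argument.

## 4 Invex Restoration for Arbitrary Models

### 4.1 The number of measurements

Let $m_{\rm ben}(K,\varepsilon)$ be the least $m$ for which some isotropic formulation is, for each $x\in K$, $\varepsilon$-benign at $x$ with probability at least $1/2$ over a Gaussian $A$. Define $m_{\rm inv}(K,\varepsilon)$ in the same way, but use only program (1) with $g\in C^1$, and require it to be both $\varepsilon$-benign and invex.

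**Theorem 1.** *For every bounded $K\subset\mathbb R^n$ and $0<\varepsilon\le\operatorname{diam}K$,*

$$\frac{D(K,6\varepsilon)}{13}\le m_{\rm ben}(K,\varepsilon)\le m_{\rm inv}(K,\varepsilon)\le C\left(D\Big(K,\frac{\varepsilon}{14}\Big)+\log\log\frac{16\operatorname{diam}K}{\varepsilon}\right).$$

*If $K$ is finite with at least two points, the same holds for $\varepsilon=0$, with $\Delta(K)$ in place of $\operatorname{diam}K/\varepsilon$.*

The proof, in Appendix D, combines the results of the next two subsections. The additive term is small in ordinary situations. For images with $n$ pixels and $b$ bits per pixel, it is $O(\log(2+b+\log n))$.

### 4.2 An obstruction for every formulation

**Theorem 2.** *Let $P\subset\mathbb R^n$ have at least two points, with all distances between distinct points in $[\delta,R]$, where $\delta>0$. Let $\varepsilon\le\delta/6$ and $\ell=m+1$. Let $\bar p$ be the probability that a given formulation is $\varepsilon$-benign at a uniformly random $x\in P$, for an independent Gaussian $A$.*

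*(a) If the formulation is isotropic, then*

$$\bar p\le e^{-3\ell}+\frac{8}{|P|}\Big(\frac{30R}{\delta}\Big)^{\ell}.$$

*(b) For every formulation, if $m<n$, then*

$$\bar p\le e^{-3\ell}+\frac1{|P|}\Big(\frac{CR}{\delta}\sqrt{\frac n\ell}\Big)^{\ell}.$$

By (b), success with probability $1/2$ at every point of $K$ requires $m\log(en/m)\ge cD(K,6\varepsilon)$ when $m<n$, whatever the fidelity. This covers all admissible losses.

The proof is in Appendix A. A benign program has a connected valley leading away from $x$, and everything farther from $x$ lies above it. A wrong value of one extra measurement is therefore harmless, provided its hyperplane cuts the valley. Rotational invariance turns this tolerance to one error into tolerance to a set of errors of large volume in $\mathbb R^{m+1}$. The resulting decoding regions of different signals are disjoint, which limits their number.

### 4.3 An invex regularizer for every model

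For non-empty closed $K$ and $\mu\ge2$, define

$$g_K(z)=\inf_V\Big\{\mathbb E\|V-\mathbb EV\|^2+\mu\|\mathbb EV-z\|^2\Big\}, \tag{3}$$

where $V$ ranges over random vectors taking finitely many values in $K$. This function is non-negative and vanishes on $K$. Informally, it is the variance needed to express $z$ as an average of model signals. For $x\in K$, we use the condition

$$|\langle Ap,Aq\rangle-\langle p,q\rangle|\le\frac{\|p\|\|q\|}{28}\quad(p,q\in K-x),\qquad \max(1,\|A\|^2)\le\frac\mu{28}. \tag{4}$$

**Theorem 3.** *The gradient of $g_K$ exists and is $2\mu$-Lipschitz. Assume condition (4), and let $y=Ax+e$.*

*(a) Every stationary point of $F(z)=g_K(z)+10\|Az-y\|^2$ is within $6\|e\|$ of $x$.*

*(b) If $e=0$, then $F$ is invex. From any starting point, gradient descent with step $1/(3\mu)$ satisfies $\|z_t-x\|^2\le(1-\frac1{24\mu})^tF(z_0)$.*

*(c) If $\|e\|\le\tau$, then program (1) with $g=(g_K-80\tau^2)_+^2$ is invex and has compact sublevel sets. All its solutions are within $\sqrt{40}\,\tau$ of $x$.*

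To verify condition (4), let $\xi$ be a standard Gaussian vector and put

$$\omega(K,x)=\mathbb E\sup_{v\in K\setminus\{x\}}\frac{|\langle\xi,v-x\rangle|}{\|v-x\|}.$$

An admissible loss has the form $\sum_i s(|r_i|)$, where $s(0)=0$, $s$ is strictly increasing, and $s(t)/t^2$ is non-increasing (Pinilla & Thiyagalingam, 2024).

**Theorem 4.** *Let $K$ be closed with at least two points, $x\in K$, $A$ Gaussian, and $\mu=28(3+\sqrt{n/m})^2$.*

*(a) If $m\ge C(1+\omega(K,x)^2)$, condition (4) holds with probability at least $1-e^{-cm}$.*

*(b) If $K$ is finite, then $\omega(K,x)^2\le C\big(D(K)+\log\log(16\Delta(K))\big)$.*

*(c) There is an absolute $c_0>0$ with the following property. Fix $\tau>0$ and an admissible loss, and let $S$ be the set of vectors in $\mathbb R^m$ with at most $c_0m$ non-zero entries. Under the hypothesis of (a), with probability at least $1-e^{-cm}$, the following holds for all $y=Ax+r/\sqrt m$ with $\sum_i s(|r_i|)\le c_0m\,s(\tau)$. The program of Theorem 3(c), for the model $K\times S$ and the matrix $[A\ \ I]$, is invex, and the signal part of every solution is within $7\tau$ of $x$.*

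The proofs are in Appendices B and C. The error bound in (c) does not involve the size of the largest outlier.

If $K$ lies in a union of $N$ affine subspaces of dimension $k\ge1$, then $\omega(K,x)^2\le C(k+\log N)$. Thus $O(k\log(en/k))$ measurements give exact invex recovery of one-dimensional signals with $k$ jumps. Convex total variation needs order $\sqrt{kn}$ in the worst case (Cai & Xu, 2015). The same estimate applies to the range of any ReLU generator, with no assumption on its weights.

### 4.4 Comparison with convex regularization and denoising

**Theorem 5.** *(a) For $n\ge2$, let $K_n=\{x\in\mathbb R^n:|x_i|=4^{-i}\text{ for all }i\}$. Then $m_{\rm inv}(K_n,0)\le C\log n$. If $m<n/2$, then for every convex $g:\mathbb R^n\to\mathbb R$ there is an $x\in K_n$ that, with probability greater than $1/2$, is not the unique minimizer of $g$ on $\{z:Az=Ax\}$.*

*(b) There are finite models $K$ with $D(K)\le\log9$ and arbitrarily large $\Delta(K)$ such that $m_{\rm ben}(K,0)\ge c\sqrt{\log\log(16\Delta(K))}$.*

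Part (b) shows that the additive term in Theorem 1 cannot be deleted. The proof is in Appendix E.

Donoho et al. (2013) predicted compressed sensing phase transitions from minimax denoising risk. Theorem 1 shows that, up to constants and the additive term, the same quantity governs the best benign program.

**Corollary 1.** *For finite $K$ with at least two points, let*

$$\mathcal R(K)=\sup_{\sigma>0}\ \inf_{\hat x}\ \max_{x\in K}\ \sigma^{-2}\,\mathbb E\|\hat x(x+\sigma\xi)-x\|^2.$$

*Then $c\mathcal R(K)\le m_{\rm ben}(K,0)\le m_{\rm inv}(K,0)\le C\big(\mathcal R(K)+\log\log(16\Delta(K))\big)$.*

## 5 Limitations and Conclusion

Invexity can save exponentially many measurements over convexity, but no isotropic formulation can go below the order of the doubling dimension.

Several limits of these results should be noted. The constants are not sharp, and the lower bounds use Gaussian rotational invariance. We do not know whether the factor $\sqrt{n/\ell}$ in Theorem 2(b) is necessary. The worst-case additive term is located only between a double logarithm and its square root.

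Finally, Theorem 3 counts gradient evaluations. Fenchel duality gives

$$g_K(z)=\max_u\Big\{\operatorname{dist}(u,K)^2-\tfrac{\mu}{\mu-1}\|u-z\|^2\Big\},$$

a strongly concave problem whose supergradients come from projections onto $K$. For some models those projections are hard to compute.

## A Proof of Theorem 2

We first extract a connected valley from a benign program.

**Lemma 1.** *Suppose a formulation is $\varepsilon$-benign at $x$. Let $\rho>\varepsilon$, and suppose $F$ is finite at some $\theta$ with $\|G(\theta)-x\|\ge\rho$. Then there are $T<\infty$ and a connected set $Z\subset\{F\le T\}$ such that:*

1. *$F(\theta)>T$ whenever $\|G(\theta)-x\|>\rho$;*
2. *$G(Z)$ contains points $x+h_0$ and $x+h_1$ with $\|h_0\|\le\varepsilon$ and $\|h_1\|=\rho$.*

*Proof.* Let $T$ be the minimum of $F$ on $\{\|G-x\|\ge\rho\}$. By compactness it is attained at some $\theta_1$. A point of value $T$ in the open set $\{\|G-x\|>\rho\}$ would be a local minimizer, which is excluded. This proves item 1 and gives $\|G(\theta_1)-x\|=\rho$.

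Let $Z$ be the connected component of $\theta_1$ in the compact set $Y=\{F\le T\}$. In a compact metric space, a component is the intersection of the open-and-closed sets containing it. If $Z$ missed the closed set $\{\|G-x\|\le\varepsilon\}$, some open-and-closed subset of $Y$ containing $Z$ would therefore miss it too. A minimizer of $F$ on that subset would be a local minimizer on $\Theta$, a contradiction. This proves item 2. ∎

We now make some reductions. Put $\rho=\delta/3$, so that $\varepsilon\le\rho/2$, $\rho\le R$, and the closed balls $B_x$ of radius $\rho$ about the points of $P$ are disjoint. By translating $G$ and $P$, assume $\|x\|\le R$ on $P$. By rescaling the argument of $f$, assume $A$ has standard Gaussian entries. If $m\ge n$, part (a) follows from the volume bound $|P|\le(1+2R/\delta)^n$. So assume $m<n$.

The finiteness hypothesis of Lemma 1 holds when $G$ is onto, since $x+\ker A$ is unbounded. When $f$ is finite, it can fail only if $G(\Theta)\subset B_x$ for some $x\in P$. In that case the program is never benign at another point of $P$, so $\bar p\le1/|P|$ and we are done. We may therefore apply the lemma whenever the program is benign.

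Let $p_x$ be the probability of being $\varepsilon$-benign at $x$. Call $A$ *good for $x$* if the program is $\varepsilon$-benign at $x$ and $\|Ax\|^2\le16\ell R^2$. Since $\mathbb P(\chi_m^2>16\ell)\le2^{m/2}e^{-4\ell}$, a matrix is good with probability at least $p_x-e^{-3\ell}$. For good $A$, Lemma 1 and compactness give

$$\inf\{F(\theta):G(\theta)\in B_{x'}\}>T\qquad(x'\in P,\ x'\ne x). \tag{5}$$

For $a\in\mathbb R^n$, let $J(a)$ be the interval with endpoints $\langle a,h_0\rangle$ and $\langle a,h_1\rangle$. By connectedness, every $t\in J(a)$ equals $\langle a,G(\theta)-x\rangle$ for some $\theta\in Z$. Moreover,

$$\int_{J(a)}|t|^m\,dt\ge\frac{|\langle a,h_1\rangle|^\ell-|\langle a,h_0\rangle|^\ell}{\ell}. \tag{6}$$

These facts will be used with $A$ fixed, so no measurable choice of $h_0,h_1$ is needed. We also use $\mathbb E|\zeta|^\ell\ge(\ell/e)^{\ell/2}$ for a standard normal $\zeta$, which follows from Stirling's formula.

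### A.1 Isotropic formulations

*Proof of (a).* Write $f(r)=\psi(\|r\|)$. For $M\in\mathbb R^{\ell\times n}$ and $b\in\mathbb R^\ell$, define

$$\varphi_x(M,b)=\inf\{g(\theta)+\psi(\|MG(\theta)-b\|):G(\theta)\in B_x\}.$$

This function is Borel, because its restriction to each compact set of parameters $\theta$ gives a lower semicontinuous infimum. Let

$$E_x=\{(M,b):\ \|b\|\le6R\sqrt\ell,\ \ \varphi_x(M,b)<\varphi_{x'}(M,b)\text{ for all }x'\in P\setminus\{x\}\}.$$

These sets are disjoint. They are also invariant under $(M,b)\mapsto(UM,Ub)$ for orthogonal $U$. Let $v_x$ be the measure of $E_x$ under standard Gaussian measure in $M$ and Lebesgue measure in $b$. With $V_\ell$ the volume of the unit ball of $\mathbb R^\ell$,

$$\sum_{x\in P}v_x\le V_\ell(6R\sqrt\ell)^\ell. \tag{7}$$

Use polar coordinates for $b-Mx$. By invariance, the integral over $M$ does not depend on the direction of $b-Mx$. We may thus take that direction along the last coordinate, with either sign. Writing $M$ as $A$ with an appended row $a^\top$, we obtain

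$$v_x=\frac{\ell V_\ell}{2}\,\mathbb E_{A,a}\int_{\mathbb R}|t|^m\,\mathbf 1_{E_x}\big(M,(Ax,\langle a,x\rangle+t)\big)\,dt. \tag{8}$$

Fix a good $A$. Let $\Pi$ be the orthogonal projection onto the span of $x,h_0,h_1$, and let $j\le3$ be its rank. We claim that the indicator in equation (8) equals one when $t\in J(a)$ and $\|\Pi a\|^2\le5\ell$.

Indeed, $\|b\|^2\le16\ell R^2+5\ell(2R)^2=36\ell R^2$. The objective defining $\varphi$ is at least $F$, since $\psi$ is non-decreasing. It equals $F$ wherever $\langle a,G(\theta)-x\rangle=t$. That set meets $Z$, and $G(Z)\subset B_x$, so $\varphi_x\le T$. Equation (5) gives $\varphi_{x'}>T$ for $x'\ne x$, which proves the claim.

For $h$ in the range of $\Pi$, polar coordinates in that range give

$$\mathbb E\big[|\langle a,h\rangle|^\ell\,\mathbf 1\{\|\Pi a\|^2\le5\ell\}\big]=\|h\|^\ell\ \mathbb E|\zeta|^\ell\ \mathbb P(\chi^2_{\ell+j}\le5\ell).$$

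The last probability is at least $1/2$ by Markov's inequality, because $\ell\ge2$. Combining equations (6) and (8) with $\rho^\ell-\varepsilon^\ell\ge\rho^\ell/2$ yields

$$v_x\ge\tfrac18(p_x-e^{-3\ell})\,V_\ell\,\rho^\ell(\ell/e)^{\ell/2}.$$

Sum over $x$ and apply equation (7). Since $18\sqrt e<30$, part (a) follows. ∎

### A.2 General formulations

*Proof of (b).* Let $u$ be uniform on the unit sphere and independent of $A$. Put $\xi=Au$ and $B=A-\xi u^\top$. Then $\xi$ is standard Gaussian in $\mathbb R^m$ and independent of $(u,B)$. Define

$$\varphi_x(u,B,\beta,b)=\inf\{g(\theta)+f(BG(\theta)-b):G(\theta)\in B_x,\ \langle u,G(\theta)\rangle=\beta\}.$$

Let $E_x$ be the set on which $|\beta|\le2R$ and $\varphi_x<\varphi_{x'}$ for all $x'\ne x$. Put

$$v_x=\mathbb E_{u,B}\iint\mathbf 1_{E_x}\,e^{-\|b\|^2/(16R^2)}\,db\,d\beta.$$

By disjointness, $\sum_xv_x\le4R(16\pi R^2)^{m/2}\le(2\pi)^{m/2}(4R)^\ell$.

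Substitute $\beta=\langle u,x\rangle+t$ and $b=Bx-t\xi$, with Jacobian $|t|^m$, and write $A=B+\xi u^\top$. On the hyperplane $\langle u,z\rangle=\beta$ we have $Bz-b=A(z-x)$. Hence, as before, the indicator equals one if $A$ is good and $t\in J(u)$.

In that case $b=Ax-\beta\xi$ satisfies $\|b\|^2\le32\ell R^2+8R^2\|\xi\|^2$, so the weight is at least $e^{-2\ell}e^{-\|\xi\|^2/2}$. Equation (6) now gives

$$v_x\ge(2\pi)^{m/2}e^{-2\ell}\,(p_x-e^{-3\ell})\,\frac{\rho^\ell}{2\ell}\,\mathbb E|u_1|^\ell.$$

Finally, $\mathbb E|u_1|^\ell=\mathbb E|\zeta|^\ell/\mathbb E\chi_n^\ell\ge(\ell/(2en))^{\ell/2}$, because $\mathbb E\chi_n^\ell\le(n+\ell)^{\ell/2}$ and $\ell\le n$. Summing over $x$ proves (b). ∎

## B Proof of Theorem 3

*Proof.* Put $\nu=\mu/(\mu-1)\le2$. The function $\phi(w)=\inf\{\mathbb E\|V\|^2:\mathbb EV=w\}$ is convex, as one sees by mixing distributions. Completing the square in equation (3) gives

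$$g_K(z)+\nu\|z\|^2=\inf_w\{\phi(w)+(\mu-1)\|w-\nu z\|^2\}.$$

The right side is a Moreau envelope evaluated at $\nu z$. It is therefore convex, with a $2\mu\nu$-Lipschitz gradient. The Hessian of $g_K$ thus lies between $-2\nu I$ and $2\mu I$ almost everywhere, which proves the first assertion. With $h=z-x$, convexity and $g_K(x)=0$ also give

$$\langle\nabla g_K(z),h\rangle\ge g_K(z)-2\|h\|^2. \tag{9}$$

Next, fix a competitor $V$ in equation (3). Write $\kappa=1/28$, $v=\mathbb E\|V-\mathbb EV\|^2$, $\bar h=\mathbb EV-x$ and $d=\|\mathbb EV-z\|$. Apply condition (4) to two independent copies of $V-x$ and take expectations:

$$\|A\bar h\|^2\ge\|\bar h\|^2-\kappa(\mathbb E\|V-x\|)^2\ge(1-\kappa)\|\bar h\|^2-\kappa v.$$

The second part of condition (4) gives

$$\|A\bar h\|^2\le2\|Ah\|^2+2\kappa\mu d^2,\qquad \|h\|^2\le2\|\bar h\|^2+2\kappa\mu d^2.$$

Using $(1-\kappa)^{-1}\le5/4$, we conclude that $\|h\|^2\le5\|Ah\|^2+7\kappa(v+\mu d^2)$. Take the infimum over $V$, and then use equation (9):

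$$\|h\|^2\le5\|Ah\|^2+\tfrac14g_K(z),\qquad\langle\nabla g_K(z),h\rangle\ge\tfrac12g_K(z)-10\|Ah\|^2. \tag{10}$$

We treat the three statements in turn.

(a) Since $Az-y=Ah-e$, equation (10) implies

$$\langle\nabla F(z),h\rangle\ge\tfrac12g_K(z)+10\|Ah-e\|^2-10\|e\|^2\ge\tfrac12F(z)-10\|e\|^2,$$

as well as $\|h\|^2\le F(z)+10\|e\|^2$. At a stationary point, these give $\|h\|^2\le30\|e\|^2$.

(b) If $e=0$, the same inequalities give $\|h\|^2\le F(z)$ and $\|\nabla F(z)\|^2\ge F(z)/4$. The gradient of $F$ has Lipschitz constant at most $2\mu+20\|A\|^2\le3\mu$. Each step therefore decreases $F$ by at least $\|\nabla F\|^2/(6\mu)\ge F/(24\mu)$.

(c) The point $x$ is feasible with value zero, and every feasible $z$ has $\|Ah\|\le2\tau$. Suppose a stationary point had $g_K(z)>80\tau^2$. Then $\nabla g(z)$ is a positive multiple of $\nabla g_K(z)$, so $\langle\nabla g_K(z),h\rangle\le0$. Equation (10) gives $g_K(z)\le80\tau^2$, a contradiction. Thus every stationary point has value zero. The first inequality in (10) bounds the sublevel sets, and gives $\|h\|^2\le40\tau^2$ at each solution. ∎

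## C Proof of Theorem 4

We use Gaussian concentration, Dudley's entropy bound, and the following two inequalities (Vershynin, 2018, Chapters 8–9). Write $\gamma(T)=\mathbb E\sup_{p\in T}|\langle\xi,p\rangle|$.

- *Matrix deviation.* If $T$ lies in the ball of radius two, then with probability at least $1-2e^{-t^2}$,
$$\sup_{p\in T}\big|\|Ap\|-\|p\|\big|\le C(\gamma(T)+t)/\sqrt m.$$
- *Chevet's inequality.* For sets $T,T'$ of unit vectors,
$$\mathbb E\sup_{p\in T,\,q\in T'}|\langle Ap,q\rangle|\le C(\gamma(T)+\gamma(T'))/\sqrt m.$$

*Proof.* Let $\Sigma$ be the set of normalized vectors $v-x$, for $v\in K\setminus\{x\}$. Then $\gamma(\Sigma)=\omega(K,x)$.

(a) Apply matrix deviation to $\{p\pm q:p,q\in\Sigma\}$, with $t$ a small multiple of $\sqrt m$. Polarization gives the first part of condition (4), even with $84$ in place of $28$. Also $\|A\|\le2+\sqrt{n/m}$ with probability at least $1-e^{-m/2}$, which gives the second part.

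(b) A subset of $K$ of diameter at most $d$ splits into at most $e^{D(K)}$ sets of diameter at most $d/2$. To see this, take a maximal $d/4$-separated subset and assign each point to a nearest member.

Consider the shell $K_j=\{v\in K:2^{j-1}<\|v-x\|\le2^j\}$. By iteration, $2^{-j}((K_j\cup\{x\})-x)$ is covered by $e^{iD(K)}$ sets of diameter $2^{1-i}$, for every $i\ge0$. Dudley's bound gives

$$\mathbb EZ_j\le C\sqrt{D(K)},\qquad Z_j=\sup_{v\in K_j}\frac{|\langle\xi,v-x\rangle|}{\|v-x\|}. \tag{11}$$

Each $Z_j$ is $1$-Lipschitz in $\xi$, and at most $2+\log_2\Delta(K)$ shells are non-empty. Concentration and a union bound prove (b).

(c) Take $c_0\le1$. At most $c_0m$ entries of $r$ exceed $\tau$ in absolute value. For $t\le\tau$, admissibility gives $s(t)\ge s(\tau)t^2/\tau^2$, so the remaining entries have squared norm at most $m\tau^2$. Thus $y=Ax+w+e$ with $w\in S$ and $\|e\|\le\tau$.

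It remains to check condition (4) for $[A\ \ I]$ at $(x,w)$, for all $w\in S$. For two differences $(p,p')$ and $(q,q')$, the error in the inner product is

$$\big(\langle Ap,Aq\rangle-\langle p,q\rangle\big)+\langle Ap,q'\rangle+\langle p',Aq\rangle.$$

The proof of (a) bounds the first term by $\|p\|\|q\|/84$. The unit vectors with at most $2c_0m$ non-zero entries have $\gamma\le C\sqrt{c_0m\log(e/c_0)}$. For small enough $c_0$, Chevet's inequality and concentration therefore bound the other terms by $\|p\|\|q'\|/84$ and $\|p'\|\|q\|/84$, with probability at least $1-e^{-cm}$. Finally, $\|[A\ \ I]\|\le3+\sqrt{n/m}$. Theorem 3(c) now applies. ∎

## D Proof of Theorem 1

*Proof.* For the lower bound, take $P$ as in Definition 3 with $\delta\ge6\varepsilon$ and at least two points. Theorem 2(a), with $R=4\delta$ and $\bar p\ge1/2$, gives $|P|\le17\cdot120^{m+1}$. Hence $\log|P|\le13m$. The middle inequality holds by definition.

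For the upper bound, put $r=\varepsilon/14$ and let $N$ be a maximal $r$-separated subset of $K$. Then $\Delta(N)\le\operatorname{diam}K/r$. Also $D(N)\le D(K,r)$, because a subset of $N$ that satisfies Definition 3 for some $\delta<r$ satisfies it for $\delta=r$.

Given $x\in K$, choose $x'\in N$ within $r$ of $x$. For $m$ at the stated upper bound, Theorem 4(a,b) gives condition (4) for $N$ at $x'$ with probability at least $1-e^{-cm}$. Moreover, $\|A(x-x')\|\le2r$ with probability at least $1-e^{-m/2}$. For large enough $C$, both hold with probability at least $1/2$.

Apply Theorem 3(c) to $N$ with $\tau=2r$. The program is invex, has compact sublevel sets, and all its solutions lie within $(2\sqrt{40}+1)r<\varepsilon$ of $x$. Local minimizers are stationary, so it is also $\varepsilon$-benign. For finite $K$ and $\varepsilon=0$, use $N=K$ and $\tau=0$. ∎

### D.1 Proof of Corollary 1

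*Proof.* It suffices to show $cD\le\mathcal R(K)\le CD$, where $D=D(K)\ge\log2$. This is the classical local entropy argument (Birgé, 1983).

Take $P$ and $\delta$ attaining $D$, and put $\sigma^2=32\delta^2/D$. The pairwise Kullback–Leibler divergences on $P$ are at most $D/4$. If $|P|\ge4$, Fano's inequality gives a risk of at least $\delta^2/16=\sigma^2D/512$. Otherwise $D<\log4$, and testing two points at distance $\sigma$ gives the lower bound.

For the upper bound, let $\hat x$ be a point of $K$ nearest to $x+\sigma\xi$. Then $\|\hat x-x\|^2\le2\sigma\langle\xi,\hat x-x\rangle$, so $\hat x\in K_j$ forces $Z_j\ge2^j/(4\sigma)$. By equation (11) and concentration, this has probability at most $\exp(-c4^j/\sigma^2)$ once $2^j\ge C\sigma\sqrt D$. Summing over the shells bounds the risk by $C\sigma^2D$. ∎

## E Proof of Theorem 5

*Proof of (a).* Let $P\subset K_n$ satisfy Definition 3 at scale $\delta$, and let $i$ be the first coordinate that varies on $P$. Then $\delta\ge4^{-i}/2$. Two points agreeing up to coordinate $i+1$ are closer than this, so $|P|\le4$. Since $\Delta(K_n)\le4^n$, Theorem 1 gives the upper bound.

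For convex $g$, choose $x$ maximizing $g$ on $K_n$. Then $g\le g(x)$ on the box $\operatorname{conv}K_n$, whose tangent cone at $x$ is an orthant. So $x$ is not the unique minimizer if $\ker A$ meets that orthant non-trivially. This happens exactly when the origin lies in the convex hull of the suitably signed columns of $A$. By Wendel (1962), its probability is

$$1-2^{1-n}\sum_{i<m}\binom{n-1}{i},$$

which exceeds $1/2$ when $m<n/2$. ∎

*Proof of (b).* Fix $m$, and put $N=100\cdot60^{m+1}$, $L=16N^m$ and $\lambda=1/(10N)$. With $e_0,\dots,e_N$ the standard basis of $\mathbb R^{N+1}$, define

$$Q=\{je_0+e_j:1\le j\le N\},\qquad K=\lambda Q\times\lambda^2Q\times\dots\times\lambda^LQ.$$

Then $\log\log(16\Delta(K))\le Cm^2$, and $\Delta(K)\to\infty$ with $m$.

We first bound $D(K)$. Let $P$ satisfy Definition 3 at scale $\delta$, and let $i$ be the first block that varies on $P$. Then $\delta\ge\sqrt2\lambda^i/4$, while the later blocks have total diameter at most $\lambda^i/9$. So the points of $P$ have distinct indices $j$ in block $i$. Points whose indices differ by $d$ are at distance between $d\lambda^i$ and $2d\lambda^i$. The indices are therefore $\delta/(2\lambda^i)$-separated in an interval of length $4\delta/\lambda^i$, and $|P|\le9$.

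Now fix an isotropic formulation with at most $m$ measurements. Let $S_i$ divide the $e_0$ coordinate of block $i$ by $N$ and fix all other coordinates. Using the matrix $AS_i$ is the same as using $A$ with the map $S_iG$ and the signal $S_ix$, and this identification preserves being $0$-benign.

With the other blocks fixed, the $N$ possible points $S_ix$ have distances between $\sqrt2\lambda^i$ and $\sqrt3\lambda^i$. By Theorem 2(a), for uniform $x\in K$ the formulation with matrix $AS_i$ is $0$-benign with probability at most $e^{-6}+0.08<0.1$.

The density of $AS_i$ relative to the law of $A$ is at most $N^m$, and it depends on a single column. These densities are therefore independent for different $i$, with mean one and variance at most $N^m$. Their average is within $\sqrt{N^m/L}=1/4$ of one in $L^1$.

Under the Gaussian law itself, the success probability for uniform $x\in K$ is thus at most $0.35$. Hence $m_{\rm ben}(K,0)>m$. ∎

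## References

D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

A. Ben-Israel and B. Mond. What is invexity? *J. Austral. Math. Soc. Ser. B*, 1986.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011.

A. Bourrier, M. Davies, T. Peleg, P. Pérez, and R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Trans. Inf. Theory*, 2014.

J.-F. Cai and W. Xu. Guarantees of total variation minimization for signal recovery. *Information and Inference*, 2015.

M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283, 2018.

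V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.

M. Hanson. On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.*, 1981.

P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms*, 2007.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

P.-L. Loh and M. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *JMLR*, 2015.

S. Pinilla, T. Mu, N. Bourne, and J. Thiyagalingam. Improved imaging by invex regularizers with global optima guarantees. *NeurIPS*, 2022.

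S. Pinilla and J. Thiyagalingam. Global optimality for non-linear constrained restoration problems via invexity. *ICLR*, 2024.

Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

Y. Wu and S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 2010.
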